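# Locally Private Learning on Sparse Graphs: Interaction, Locality, and Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Local edge differential privacy lets an analyst study a network while every vertex keeps its own adjacency list. Interactive protocols in this model can run message passing for any number of rounds, so they might be expected to discover the global structure of a sparse graph. We show that on $n$-vertex graphs of bounded degree they see only to radius $\Theta(\log n/\log\log n)$. First, we prove that in a graph with $\sqrt n$ isolated vertices, a change of up to $n^{1/100}$ edges that preserves the neighborhood counts at this radius moves the law of the transcript by at most $n^{-2}$ when the vertices are randomly named. This holds for unlimited interaction and for every constant privacy budget. Second, we deduce that all regular graphs of a given order and degree with sufficiently large girth are indistinguishable after such padding. Hence no protocol estimates modularity, minimum bisection or maximum cut with nontrivial worst-case accuracy, although a trusted curator estimates them almost exactly. Finally, we give a protocol showing that the radius is optimal up to a constant factor.

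## 1 Introduction

### 1.1 Overview

In many networks each participant knows its own contacts, and nobody is trusted with the whole graph. Local edge differential privacy models this situation [20, 6, 8]. The vertices exchange public randomized messages, and the conversation must hide the presence of any single edge.

For independent records, the limits of local privacy are understood through statistical queries and information contraction [15, 7, 14]. These tools do not apply directly to graphs. Each edge is held by two parties, and a party can react to the messages of its own neighbors without revealing who they are. Information can therefore travel along hidden paths. Moreover, the transcript may carry a large constant number of bits about every vertex.

This paper asks *how far into a sparse graph an interactive private protocol can see*. A basic case is whether it can tell a graph with perfect communities from a graph with none. To our knowledge, it has been open whether interaction permits error $o(n)$ for clustering objectives on bounded-degree graphs, and no general limit on such protocols was known. Our contributions are the following.

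- We prove a locality theorem. Modifications of a graph that preserve its neighborhood counts at radius $O(\log n/\log\log n)$ are nearly invisible, to an accuracy that allows $n$ of them to be chained. The number of rounds, the message lengths and the adaptive choice of speakers are unrestricted, and $\epsilon$ may grow like $\log\log n$.
- We obtain linear lower bounds for estimation. They apply to every additive statistic that is not approximately determined by these counts. For modularity, minimum bisection and maximum cut, we show that constant guesses are essentially optimal in the worst case.
- We show that the radius cannot be improved. For every fixed $\epsilon>0$, a protocol detects cycles of length $\Omega(\log n/\log\log n)$.

### 1.2 Related Work

Hehir, Slavković and Niu [12] showed that spectral clustering after randomized response is consistent when degrees grow faster than $\sqrt n$. Suppakitpaisarn and Mukherjee [23] studied an interactive power iteration for clustering. With a trusted curator, communities can be recovered at a large constant degree [3]. Dhulipala et al. [6] turned certain local distributed algorithms into private protocols. Our theorem goes in the opposite direction, from privacy to locality.

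The closest lower bounds concern subgraph counts. Eden, Liu, Raskhodnikova and Smith [8] proved that counting triangles requires error $\Omega(n^2)$ without interaction and $\Omega(n^{3/2}/\epsilon)$ with it. Larger patterns are treated in [24], and Chen and Peng [4] showed that a second round cancels the leading error of randomized response. The interactive lower bounds in [8, 24] embed a private sum, which gives only order $\sqrt n$ at bounded degree. Interactive lower bounds are also known under the more demanding requirement of local node privacy [21].

Our proof borrows several ideas. We express a likelihood through annealed importance sampling [18, 5]. We couple samplers by disagreement percolation and cluster swapping [1, 9, 22], and we count tuples by the standard argument for Hanf locality [16]. Using graphs of large girth against local algorithms goes back to Linial [17]. The intuition that a random order limits the spread of influence appears in the work of Nguyen and Onak [19].

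**Notation.** Graphs are simple and undirected. We write $N_G(v)$ for the neighbors of $v$, and $B_r(S)$ for the vertices within distance $r$ of a set or tuple $S$. Total variation distance is $d_{\rm TV}$, and logarithms are natural. The degree bound $D\ge2$ is fixed, and $n$ is large in terms of $D$.

## 2 Preliminaries

### 2.1 Interactive Protocols

There are $n$ parties, and party $i$ holds $N_G(i)$ for a graph $G$ on $[n]$. A protocol has an arbitrary finite number $\tau$ of steps. At each step the previous messages determine a speaker, who is either a party or a server with no input. The speaker posts a random message whose law depends on its own input and on the previous messages. Private memory adds no power, since a party can resample its coins given its input and the transcript.

Let $P_G$ denote the law of the transcript. With respect to a measure that does not depend on $G$, the first $t$ messages have a density of the form

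$$\prod_{i=1}^n W_{i,t}(N_G(i)). \tag{2.1}$$

Here $W_{i,t}$ depends on the transcript and changes only when $i$ speaks. This includes continuous messages, because the finitely many possible message laws at each step are dominated by their sum.

### 2.2 Differential Privacy

**Definition 1** (Local edge privacy [8]). A protocol is *$\epsilon$-private* if $P_G(E)\le e^\epsilon P_{G'}(E)$ for every event $E$ and all graphs $G,G'$ that differ in one edge.

The definition constrains only the whole transcript. It does not require the budget to be divided among rounds. Our lower bounds use it only for graphs of maximum degree at most $D$.

### 2.3 Problem Formulation

We study properties that do not depend on the names of the vertices. Let $\bar P_G$ be the law of the transcript when the vertices of $G$ are first permuted uniformly at random. If $\bar P_G$ and $\bar P_{G'}$ are close, the protocol cannot accurately estimate any such quantity that separates $G$ from $G'$.

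The *$r$-neighborhood* of a tuple $\bar u$ is the subgraph induced on $B_r(\bar u)$, with the entries of $\bar u$ marked in order. The *$r$-profile* of a graph is the multiset of isomorphism types of the $r$-neighborhoods of its vertices. It determines the profiles of all smaller radii.

## 3 An Impossibility Result for Interactive Protocols

Our main result bounds the radius that a protocol can see.

**Theorem 1.** *For every $D\ge2$ there are $c_D,C_D>0$ such that the following holds for all large $n$. Let*

$$\epsilon\le c_D\log\log n,\qquad R=\left\lceil C_D\frac{\log n}{\log\log n}\right\rceil .$$

*Let $G,G'$ be graphs on $[n]$ of maximum degree at most $D$ with the same $R$-profile. Suppose that they have at least $\sqrt n$ common isolated vertices and differ in at most $n^{1/100}$ edges. Then every $\epsilon$-private protocol satisfies*

$$d_{\rm TV}(\bar P_G,\bar P_{G'})\le n^{-2}.$$

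The proof is in Appendix A.1. We divide the transcript into about $(\log n)^{2/3}$ time slots, in each of which an average party reveals little. The protocol does not know where a given name sits in the graph, so it cannot concentrate a slot on a chosen location. We then write the likelihood of the transcript as an expectation over a Markov chain that resamples the names once per slot. Influence spreads slowly in this chain, and a martingale argument shows that its importance weights are close to one. Expanding the weights gives a sum of local terms, and this sum is the same for $G$ and $G'$.

Because the error is $n^{-2}$, we can apply Theorem 1 up to $n$ times and compare graphs that are far apart. In the next two statements, $\epsilon$ and $R$ are as in Theorem 1.

**Theorem 2.** *Let $G$ and $G'$ each consist of a $D$-regular graph of girth greater than $2R+1$ on $n'\le n-\sqrt n$ vertices, together with $n-n'$ isolated vertices. Then every $\epsilon$-private protocol satisfies $d_{\rm TV}(\bar P_G,\bar P_{G'})\le1/n$.*

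For example, a single expander of large girth cannot be told apart from two disjoint ones of half the size. The next consequence needs neither regularity nor large girth. Call a graph statistic *additive* if it is invariant under isomorphism and adds over disjoint unions.

**Corollary 1.** *Suppose that an $\epsilon$-private protocol estimates an additive statistic $f$ within $\beta n$, with probability at least $2/3$, on every graph on $[n]$ of maximum degree at most $D$. Then*

$$|f(H)-f(H')|\le5\beta k$$

*for all graphs $H,H'$ on $k\le n^{1/100}/D$ vertices that have maximum degree at most $D$ and the same $R$-profile.*

Take $n=(Dk)^{100}$. It follows that an additive statistic that can be estimated with error $o(n)$ is determined on every $k$-vertex graph, up to $o(k)$, by the profile of radius $O(\log k/\log\log k)$.

## 4 Consequences for Community Structure

The modularity of a graph with $m$ edges is the maximum, over partitions of its vertices, of

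$$\sum_{\text{parts }C}\left[\frac{e(C)}m-\Big(\frac{\operatorname{vol}(C)}{2m}\Big)^2\right].$$

Here $e(C)$ counts the edges inside $C$, and $\operatorname{vol}(C)$ is the sum of the degrees in $C$. Modularity lies in $[0,1]$.

**Theorem 3.** *For every $\alpha>0$ there is $D$ such that, for all large $n$, there are graphs $G_+,G_-$ on $[n]$ with maximum degree $D$, the same number $m=(1-o(1))Dn/2$ of edges, and the following values.*

| | $G_+$ | $G_-$ |
|---|---|---|
| Modularity | $\ge1-\alpha$ | $\le\alpha$ |
| Minimum bisection | $\le\alpha m$ | $\ge(1/2-\alpha)m$ |
| Maximum cut | $m$ | $\le(1/2+\alpha)m$ |

*Every $\epsilon$-private protocol with $\epsilon\le c_D\log\log n$ satisfies $d_{\rm TV}(\bar P_{G_+},\bar P_{G_-})\le1/n$.*

Thus no protocol estimates modularity with error below $1/2-\alpha$ and success probability $2/3$, while the constant answer $1/2$ has error at most $1/2$. In contrast, one edge changes the two cut values, and $m$ times the modularity, by $O(1)$. A trusted curator can therefore release each of these three quantities with error $O(1/\epsilon)$ by adding Laplace noise.

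For fixed $\epsilon$, the result also rules out *finding* a nontrivial cut or bisection of a randomly named copy of $G_+$. A public cut can be evaluated within $O(\sqrt n)$ in one more private round, in which each vertex posts its number of neighbors across the cut plus Laplace noise.

## 5 Attaining the Radius

### 5.1 Algorithm

We combine a noisy power iteration with Hutchinson's trace estimator [13].

> **Algorithm 1: Private closed-walk statistic**
>
> **Input:** a length $g\ge3$ and a budget $\epsilon$. Set $\eta=\min(\epsilon,1)/(4g)$.
>
> **Step 1:** The server posts a uniform vector $x_0\in\{\pm1\}^n$.
>
> **Step 2:** For $j=1,\dots,g$, each party $v$ clips $\sum_{u\in N_G(v)}x_{j-1}(u)$ to $[-2,2]$. It posts a random sign $x_j(v)$ whose mean is $\eta$ times the clipped value.
>
> **Output:** $\sum_vx_0(v)x_g(v)$.

### 5.2 Theoretical Results

**Theorem 4.** *Fix $\epsilon>0$. Let $3\le g\le\frac{\log n}{3\log\log n}$ and $n'=2g\lfloor n/(4g)\rfloor$. Let $G$ consist of $n'/g$ disjoint cycles of length $g$, and let $G'$ consist of $n'/(2g)$ disjoint cycles of length $2g$, with the other vertices isolated. Algorithm 1 is $\epsilon$-private, and thresholding its output distinguishes $G$ from $G'$ with probability $1-o(1)$ under every naming of the vertices.*

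Two $g$-cycles and one $2g$-cycle have the same $R$-profile when $2R+2\le g$. Fewer than $n$ replacements of this kind turn $G$ into $G'$. Hence, for every $D\ge2$ and fixed $\epsilon>0$, Theorem 1 is false with $R\le\frac{\log n}{7\log\log n}$. The optimal radius is therefore $\Theta(\log n/\log\log n)$.

## 6 Discussions and Future Work

We determined the order of the radius visible to locally private protocols on bounded-degree graphs. It is smaller than the girth of good expanders, which is why global cluster structure can remain hidden.

Our proof uses pure privacy, a fixed degree bound and a small pool of isolated vertices, and its constants are very large. We have not proved that *every* two graphs with the same $R$-profile are indistinguishable. Theorem 1 covers pairs joined by a sequence of small profile-preserving changes, which suffices for all the results above. Removing this restriction, allowing growing degrees and treating approximate privacy remain open.

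## A Proof of Main Results

### A.1 Proof of Theorem 1

We use the parameters

$$b=2D^2+5,\qquad r=\Big\lceil\frac{640\,b\log n}{\log\log n}\Big\rceil,\qquad h=(\log n)^{-1/4},\qquad L=\lceil(\log n)^{2/3}\rceil,$$

$$M=\lfloor n^{2/5}\rfloor,\qquad q=n^{1/50},\qquad\gamma=n^{-1/10}.$$

Choose $C_D$ so that $R\ge4^{72}\cdot3r$. The letter $C$ denotes constants depending only on $D$, and $\kappa$ denotes quantities of the form $Ce^{C\epsilon}$. Both may change between occurrences. There are finitely many occurrences, so we can choose $c_D$ to ensure $\kappa\le(\log n)^{1/10}$ throughout.

Call a positive function on a product space *smooth* if changing one coordinate changes it by a factor of at most $\kappa$. We often use the following immediate fact.

**(F)** Under a distribution with a smooth density, the conditional density of any $m$ coordinates given the others is at most $\kappa^m$ with respect to the uniform distribution.

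**Step 1: Restriction to a small region.** Let $V_0$ be the set of endpoints of the edges on which $G$ and $G'$ differ. Distances to $V_0$ are the same in both graphs. Put

$$V=B_{2R}(V_0),\qquad S_0=V\setminus B_{2R-2}(V_0),\qquad H=G[V],\qquad H'=G'[V].$$

Since $D^{2R+1}=n^{o(1)}$, we have $k:=|V|\le n^{1/90}$.

A vertex within distance $R$ of $V_0$ has the same $R$-neighborhood in $H$ as in $G$, and in $H'$ as in $G'$. For any other vertex, the modified edges do not affect its $R$-neighborhood in either pair of graphs. Hence $H$ and $H'$ have the same $R$-profile. The $R$-neighborhoods of $S_0$ in $H$ and $H'$ are identical.

Call the image of a vertex under the random permutation its *label*. By convexity of $d_{\rm TV}$, we may condition on the labels of all non-isolated vertices outside $V$. The remaining labels form a set $U$ with $|U|\ge\sqrt n$, and $V$ is labeled by a uniform injection $\pi:V\to U$.

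Let $F_0$ be the labeled graph formed by the edges with no endpoint in $V$, and put $Q=P_{F_0}$. For a graph $F$ on $U$ of maximum degree at most $D$, let $\ell_t(F)$ be the density of $P_{F_0\cup F}$ with respect to $Q$ on the first $t$ messages. This is a $Q$-martingale starting at $1$. By privacy, adding an edge changes it by a factor in $[e^{-\epsilon},e^\epsilon]$. Normalizing (2.1) so that $W_{i,t}(\emptyset)=1$ for $i\in U$ gives

$$\ell_t(F)=\prod_{i\in U}W_{i,t}(N_F(i)).$$

Let $\Psi(\pi)$ be the factor by which the final likelihood changes when the edges between $V$ and its complement are added to $F_0\cup\pi H$. By (2.1), it depends on $\pi$ only through the labels of $S_0$, and it is the same function for $H'$. By privacy, $\Psi\le e^{\epsilon Dk}$, and changing one label to an unused one changes $\Psi$ by a factor of at most $e^{4\epsilon D}$.

We draw $\pi$ in two stages. First choose uniformly a family $I=(I_v)_{v\in V}$ of disjoint $M$-subsets of $U$, which is possible because $kM\le\sqrt n$. Then choose $\pi$ uniformly in $\Omega=\prod_vI_v$. For a transcript $T$, set

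$$\Lambda_H(T,I)=\mathbb E_{\pi\in\Omega}\big[\Psi(\pi)\,\ell_\tau(\pi H)\big].$$

The two transcript laws have densities $\mathbb E_I\Lambda_H$ and $\mathbb E_I\Lambda_{H'}$ with respect to $Q$. It suffices to prove

$$\mathbb E_Q\big|\mathbb E_I\Lambda_H-\mathbb E_I\Lambda_{H'}\big|=O(n^{-3}).\tag{A.1}$$

From now on $T\sim Q$ is independent of $I$, and distances refer to $H$.

**Step 2: Local factors and time slots.** Let $\sigma_t(i,x)$ be the value of $\ell_t$ on the star with center $i$ and leaf set $x$, where $|x|\le D$. Thus

$$\sigma_t(i,x)=W_{i,t}(x)\prod_{i'\in x}W_{i',t}(\{i\})\in[e^{-\epsilon D},e^{\epsilon D}].$$

Define $\psi_t(i,x)=\sigma_t(i,x)\prod_{i'\in x}\sigma_t(i,\{i'\})^{-1/2}$. The extra factors cancel edge by edge, so

$$\ell_t(F)=\prod_{i\in U}\psi_t(i,N_F(i)),\qquad\kappa^{-1}\le\psi_t\le\kappa,\qquad\psi_t(i,\emptyset)=1.\tag{A.2}$$

Let $\lambda_0$ be the law of a uniform star on $U$ whose number of leaves is first chosen uniformly in $\{1,\dots,D\}$. Regard $\sigma_t$ as a vector in $L^2(\lambda_0)$. Put $t_0=0$. For $1\le j\le L$, let $t_j$ be the first $t>t_{j-1}$ with $\|\sigma_t-\sigma_{t_{j-1}}\|\ge h$, or $\tau$ if there is none. These stopping times do not depend on $H$, $H'$ or $I$.

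A message affects only stars that contain its speaker, and these have $\lambda_0$-measure at most $(D+1)/|U|$. One step therefore moves $\sigma_t$ by less than $h$, and

$$\|\sigma_{t_j}-\sigma_{t_{j-1}}\|\le2h.\tag{A.3}$$

**Step 3: A Markov chain on labelings.** A graph of fixed maximum degree $\Delta$ with distinct identifiers in $[n]$ can be properly colored with $\Delta+1$ colors by a deterministic rule that inspects radius $O_\Delta(\log^*n)$ around each vertex [11, 17]. Apply this rule to the square of $H$, with identifiers $\min I_v$. We obtain $D^2+1$ colors such that vertices of the same color are at distance at least $3$. The color of $v$ is determined by its $r$-neighborhood and the identifiers there.

Let $A$ be a subgraph of $H$, regarded as a graph on $V$. The *sweep* for slot $j$ goes through the color classes in order. It resamples each label from its conditional law, given the other current labels, under the measure on $\Omega$ proportional to $\ell_{t_{j-1}}(\pi A)$. By (A.2), this conditional law depends only on labels within distance $2$, and its probabilities lie in $[1/(\kappa M),\kappa/M]$. The sweep preserves that measure, and its transition kernel $K_j^A(\pi,\pi')$ is smooth in $(\pi,\pi')$.

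We implement the sweep by inverse transform sampling with seeds $\xi\in[0,1]^V$, one per vertex. If $\pi'$ is the outcome, put

$$w_v(\xi)=\frac{\psi_{t_j}\big(\pi'(v),\pi'(N_A(v))\big)}{\psi_{t_{j-1}}\big(\pi'(v),\pi'(N_A(v))\big)},\qquad Z_j^A(\pi)=\int\prod_vw_v(\xi)\,d\xi .$$

Both $\pi'(v)$ and $w_v$ depend on $\pi$, $\xi$ and $A$ only within $B_{b-2}(v)$. Also, $w_v\in[\kappa^{-1},\kappa]$ and $\prod_vw_v=\ell_{t_j}(\pi'A)/\ell_{t_{j-1}}(\pi'A)$.

The *$A$-chain* starts from a uniform $\pi_0\in\Omega$. Given $\pi_{j-1}$, it draws $\xi$ with density $\prod_vw_v/Z_j^A(\pi_{j-1})$ and lets $\pi_j$ be the outcome of the sweep. Write $\mathbb E^A$ for expectation over this chain, with $(T,I)$ fixed. For every function $f$,

$$\mathbb E^H\Big[f(\pi_j)\prod_{i\le j}Z_i^H(\pi_{i-1})\Big]=\mathbb E_{\pi\in\Omega}\big[f(\pi)\ell_{t_j}(\pi H)\big].\tag{A.4}$$

Indeed, by induction the left side equals

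$$\mathbb E_{\pi\in\Omega}\Big[\ell_{t_{j-1}}(\pi H)\sum_{\pi'}K_j^H(\pi,\pi')\frac{\ell_{t_j}(\pi'H)}{\ell_{t_{j-1}}(\pi'H)}f(\pi')\Big],$$

and the invariance of the sweep gives (A.4).

We now state four lemmas, which are proved in Appendix B. Call $(T,I)$ *good* if $t_L=\tau$ and, for all $A\subseteq H$, $j\le L$, $\pi\in\Omega$ and $v\in V$,

$$\int|w_v-1|\,d\xi\le\kappa h,\qquad|Z_j^A(\pi)-1|\le\gamma/3.\tag{A.5}$$

**Lemma 1.** *The pair $(T,I)$ is good with probability at least $1-e^{-q/2}$.*

Order the edges lexicographically by the identifiers of their endpoints. Let $A_e$ consist of the edges of $H[B_r(e)]$ that precede $e$. Let $\phi_{e,j}(\pi)$ be $\log\big(Z_j^{A_e+e}(\pi)/Z_j^{A_e}(\pi)\big)$, clipped to $[-\gamma,\gamma]$. It involves only the labels, groups and colors on $B_r(e)$.

**Lemma 2.** *For a good pair, $\big|\log Z_j^H(\pi)-\sum_{e\in H}\phi_{e,j}(\pi)\big|\le n^{-8}$ for all $j$ and $\pi$.*

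**Lemma 3.** *Let the pair be good, let $S\supseteq S_0$, and let $A=H[B_r(S)]$. If $f$ is a function of the restrictions of $\pi_0,\dots,\pi_L$ to $S$ with $|f|\le1$, then*

$$\big|\mathbb E^H[\Psi(\pi_L)f]-\mathbb E^A[\Psi(\pi_L)f]\big|\le n^{-8}\,\mathbb E^H\Psi(\pi_L).$$

**Lemma 4.** *List $S_0$ in a fixed order. For each $a\le72$ there is a bijection $\bar v\mapsto\bar v'$ of $V^a$ such that the $3r$-neighborhood of $(S_0,\bar v)$ in $H$ is isomorphic to that of $(S_0,\bar v')$ in $H'$.*

**Step 4: Expansion into local terms.** Put $\Gamma=\sum_{e,j}\phi_{e,j}(\pi_{j-1})$, so that $|\Gamma|\le DkL\gamma\le n^{-1/12}$. For a good pair, (A.4) and Lemma 2 give

$$\Lambda_H=(1+O(n^{-7}))\,\mathbb E^H[\Psi(\pi_L)e^\Gamma].$$

In particular, $\mathbb E^H\Psi(\pi_L)\le2\Lambda_H$. Replacing $e^\Gamma$ by its Taylor polynomial of degree $36$ has relative error $O(n^{-3})$.

For a tuple of edges $\bar e$, let $A(\bar e)=H[B_{2r}(S_0\cup\bar e)]$. For every pair $(T,I)$, define

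$$\widetilde\Lambda_H=\sum_{a=0}^{36}\frac1{a!}\sum_{e_1,\dots,e_a}\ \sum_{j_1,\dots,j_a}\mathbb E^{A(\bar e)}\Big[\Psi(\pi_L)\prod_{i=1}^a\phi_{e_i,j_i}(\pi_{j_i-1})\Big].$$

Apply Lemma 3 to each term with $S=B_r(S_0\cup\bar e)$. Since $\sum_a(DkL\gamma)^a/a!\le2$, we obtain $|\Lambda_H-\widetilde\Lambda_H|=O(n^{-3})\Lambda_H$ for good pairs.

For every pair, both quantities are at most $2e^{2\epsilon Dk}$ in absolute value. We have $\epsilon Dk=o(q)$ and $\mathbb E\Lambda_H=1$. Lemma 1 therefore yields

$$\mathbb E|\Lambda_H-\widetilde\Lambda_H|=O(n^{-3}).\tag{A.6}$$

The same holds for $H'$.

Finally, fix $T$. In the $A(\bar e)$-chain, vertices outside $B_{2r}(S_0\cup\bar e)$ are isolated and play no role. The colors on this set are determined within $B_{3r}(S_0\cup\bar e)$, and the groups $I_v$ are exchangeable. After averaging over $I$, each term of $\widetilde\Lambda_H$ thus depends on $(H,\bar e)$ only through the isomorphism type of the $3r$-neighborhood of $(S_0,\bar e)$.

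Write each edge as an ordered pair in both ways and apply Lemma 4. This gives $\mathbb E_I\widetilde\Lambda_H=\mathbb E_I\widetilde\Lambda_{H'}$. Together with (A.6), it proves (A.1). $\square$

### A.2 Proof of Theorem 2

Put $g=2R+1$ and $k_0=D^{g+2}=n^{o(1)}$. All $D$-regular graphs of a given order with girth greater than $g$ have the same $R$-profile.

We use a reduction in the style of Erdős and Sachs [10]. If such a graph has more than $k_0$ vertices, it has vertices $u,v$ at distance at least $g+2$. Delete them and join $N(u)$ to $N(v)$ by a perfect matching. The result is $D$-regular.

Its girth still exceeds $g$. A cycle with exactly one new edge contains an old path from $N(u)$ to $N(v)$, which has length at least $g$. A cycle with at least two new edges contains two old paths between distinct vertices of $N(u)\cup N(v)$. Both avoid $u$ and $v$, so each has length at least $g-1$.

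If $n'\le4k_0$, Theorem 1 applies directly after aligning the vertex sets. Otherwise, repeated reduction of the regular part of $G$ gives a graph of order $k_0$ or $k_0+1$. Let $J$ be two disjoint copies of it.

While the remaining regular part of $G$ has more than $4k_0$ vertices, reduce it $|J|/2$ times and set aside a copy of $J$ on the freed vertices. Each operation changes $n^{o(1)}$ edges and preserves the $R$-profile. Do the same for $G'$. The final graphs contain equally many copies of $J$ and remainders of the same order, at most $4k_0$. One more operation exchanges the remainders. There are at most $n$ operations in total, so Theorem 1 and the triangle inequality finish the proof. $\square$

### A.3 Proof of Corollary 1

Take $m=\lfloor n/(2k)\rfloor$ copies of $H$ and pad with isolated vertices. Replace the copies by $H'$ one at a time. Each replacement changes at most $Dk$ edges, so the first and last transcript laws are within $1/n$ by Theorem 1. The two intervals of accurate answers must therefore intersect. Hence $m|f(H)-f(H')|\le2\beta n$, which gives the claim. $\square$

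### A.4 Proof of Theorem 3

Choose a prime $p\equiv1\pmod4$ such that $D=p+1$ satisfies $2/\sqrt D<\alpha$. For each prime $s\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak [25] construct a $D$-regular graph on $n'=s(s^2-1)/2$ vertices. Its girth is at least $2\log_ps$, and every adjacency eigenvalue other than the top one has absolute value at most $\lambda=2\sqrt p$. By the prime number theorem in arithmetic progressions, we can arrange $(1-o(1))n\le n'\le n-\sqrt n$. Pad this graph with isolated vertices to obtain $G_-$.

For a set $S$ in its regular part, the eigenvalue bound gives

$$2e(S)\le\frac{D|S|^2}{n'}+\lambda|S|,\qquad\left|e(S,S^c)-\frac{D|S|(n'-|S|)}{n'}\right|\le\frac{\lambda|S|(n'-|S|)}{n'}.$$

Summing the first inequality over a partition bounds the modularity by $\lambda/D<\alpha$. The second gives both cut bounds.

Both $k_0$ and $n'/2$ are even. Write $n'/2$ as a sum of even numbers in $[k_0,2k_0)$. The reduction in A.2 supplies a $D$-regular graph of girth greater than $2R+1$ for each of these orders. Let $G_+$ be the disjoint union of their bipartite double covers, padded to $n$ vertices. Taking a double cover does not decrease the girth. The graph $G_+$ is bipartite and its components have size $n^{o(1)}$, which gives its three values. Theorem 2 completes the proof. $\square$

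### A.5 Proof of Theorem 4

Given the past, changing an edge changes the means of two signs in each round by at most $\eta$. All means lie in $[-1/2,1/2]$, so each affected probability changes by a factor of at most $e^{2\eta}$. The total privacy loss is at most $4g\eta\le\epsilon$.

Clipping never occurs on $G$ or $G'$. If $\mathbf A$ is the adjacency matrix, then $\mathbb E[x_g\mid x_0]=\eta^g\mathbf A^gx_0$. The output therefore has mean $\eta^g\operatorname{tr}\mathbf A^g$. A vertex of a $g$-cycle has two more closed walks of length $g$ than a vertex of a $2g$-cycle. The two means thus differ by $2n'\eta^g\ge n^{2/3-o(1)}$. Components contribute independently, so each variance is at most $2gn$. Chebyshev's inequality finishes the proof. $\square$

## B Proof of Lemmas

### B.1 Proof of Lemma 1

We begin with a moment bound. Let $\lambda$ be a fixed distribution on stars under which each label appears with probability at most $p$. Suppose that a martingale with $Y_0=0$ satisfies $|Y_t-Y_{t-1}|\le\mathbb E_\lambda|\sigma_t-\sigma_{t-1}|$. Then

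$$\|Y_\tau\|_q\le q^2e^{\epsilon D}\sqrt p.\tag{B.1}$$

Indeed, only stars containing the speaker change. Cauchy–Schwarz gives $(Y_t-Y_{t-1})^2\le p\,\mathbb E_\lambda(\sigma_t-\sigma_{t-1})^2$. For $q\ge2$, Burkholder's inequalities [2] state that the $L^q$ norms of a martingale started at zero and of its square function are within a factor $q-1$ of each other. Applying them in both directions, with Minkowski's inequality in between, gives

$$\|Y_\tau\|_q^2\le q^2p\,\mathbb E_\lambda\Big\|\sum_t(\sigma_t-\sigma_{t-1})^2\Big\|_{q/2}\le q^4p\,e^{2\epsilon D}.$$

*The slots cover the transcript.* We have

$$\|\sigma_{t_L}\|^2=1+\sum_{j\le L}\|\sigma_{t_j}-\sigma_{t_{j-1}}\|^2+2Y,\qquad Y=\sum_{j\le L}\langle\sigma_{t_{j-1}},\sigma_{t_j}-\sigma_{t_{j-1}}\rangle.$$

The variable $Y$ is a martingale transform whose integrand is bounded by $e^{\epsilon D}$. Applying (B.1) with $\lambda_0$ gives $\|Y\|_q\le\kappa q^2n^{-1/4}$. Hence $|Y|\le1$ except with probability $e^{-q}$. On this event, $t_L<\tau$ would imply $Lh^2\le\kappa$. This is impossible because $Lh^2\ge(\log n)^{1/6}$.

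*The first bound in (A.5).* Fix $T$, $j$, $v$ and a nonempty $x\subseteq N_H(v)$. Consider

$$\mathbb E_{\pi\in\Omega}\big|(\sigma_{t_j}-\sigma_{t_{j-1}})(\pi(v),\pi(x))\big|.$$

By (A.3), its mean over $I$ is at most $2Dh$. It depends on at most $(D+1)M$ labels sampled without replacement, and transposing two labels changes it by at most $\kappa/M$. Expose these labels one at a time. Azuma's inequality shows that the quantity is at most $3Dh$, except with probability $e^{-h^2M/\kappa}\le e^{-q}$.

Suppose this holds for all $j,v,x$. By the definition of $\psi$, the quantity $|w_v-1|$ is at most $\kappa$ times the sum of the absolute changes in $\sigma$ on the star at $v$ and on its edges. Under uniform seeds, the new labels on that star have density at most $\kappa$. Thus $\int|w_v-1|\,d\xi\le\kappa h$ for every $A$ and $\pi$.

*The second bound in (A.5).* Fix $I,A,j,\pi$. The kernel $K_j^A$ is determined by the transcript at time $t_{j-1}$. Therefore

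$$X_t=\sum_{\pi'}K_j^A(\pi,\pi')\frac{\ell_t(\pi'A)}{\ell_{t_{j-1}}(\pi'A)},\qquad t_{j-1}\le t\le t_j,$$

extended as a constant outside this interval, is a martingale from $1$ to $Z_j^A(\pi)$.

When party $i$ speaks, $\ell_t(F)/\ell_{t-1}(F)=\sigma_t(i,N_F(i))/\sigma_{t-1}(i,N_F(i))$. The summand defining $X_{t-1}$ is smooth in $\pi'$. Hence (F) gives

$$|X_t-X_{t-1}|\le\kappa X_{t-1}\sum_{v\in V}\mathbb E_{\pi'\in\Omega}\big|(\sigma_t-\sigma_{t-1})(\pi'(v),\pi'(N_A(v)))\big|.$$

Stop $X_t$ when it first exceeds $2$. Apply (B.1) to the star at a uniform $v$ under a uniform $\pi'\in\Omega$, for which $p\le1/M$. The stopped value differs from $1$ by at most $\kappa kq^2/\sqrt M\le n^{-0.14}$ in $L^q$. By Markov's inequality, it is within $\gamma/3$ of $1$ except with probability $e^{-q}$. In that case no stopping occurred.

A union bound over the $\exp(O(k\log n))=e^{o(q)}$ choices above completes the proof. $\square$

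### B.2 A Coupling for One Slot

Fix a good pair. Consider two instances of the same slot, possibly with different subgraphs and starting labelings. Let their factors be $w_v$ and $w'_v$. Suppose that $w_v=w'_v$ as functions of the seeds for every $v$ outside a set $X$.

A *trail of length $s$* is a sequence $v_0,\dots,v_s$ in which consecutive vertices are within distance $2b$ and nonconsecutive vertices are farther apart. Its *marked* vertices are $v_1,v_3,\dots$. There are at least $s/2$ of them, and their $b$-balls are disjoint.

**Lemma 5.** *There is a coupling of the two seed distributions, together with a random set of open vertices, with the following properties.*

1. *If the seeds differ at $u$, there is a trail from $X$ to $B_b(u)$ whose vertices after the first are open and outside $X$.*
2. *Let $\xi$ be the first seed vector. If $S$ avoids $X$ and its vertices have disjoint $b$-balls, then*
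$$\Pr(S\text{ is open}\mid\xi)\le\prod_{v\in S}g_v(\xi).$$
*The function $g_v$ is determined by $w_v$, depends only on seeds in $B_{b-2}(v)$, and satisfies $\int g_v\le\kappa h$.*

*Proof.* Draw $\xi,\xi'$ independently from the two distributions. For $v\notin X$, let $a_v$ be the minimum of $w_v(\zeta)w_v(\zeta')$ over all pairs obtained by exchanging some coordinates between $\xi$ and $\xi'$. For $v\in X$, put $a_v=0$. Independently declare each $v$ closed with probability $a_v/(w_v(\xi)w'_v(\xi'))$, and open otherwise. The joint density of the seeds and the open set is proportional to

$$\prod_{v\text{ closed}}a_v\prod_{v\text{ open}}\big(w_v(\xi)w'_v(\xi')-a_v\big).\tag{B.2}$$

Link two open vertices when they are within distance $2b$. Let $\mathcal C$ be the union of the $b$-balls around the open vertices connected to $X$ by links. Exchange the two seed vectors outside $\mathcal C$.

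This exchange preserves (B.2). Every $a_v$ is invariant. The $b$-ball of an open vertex is either inside $\mathcal C$ or disjoint from it, and in the latter case $v\notin X$, so its factor is symmetric. Hence the vector equal to $\xi'$ on $\mathcal C$ and to $\xi$ elsewhere has the second distribution. We couple this vector with $\xi$. A shortest linked path from $X$ gives property 1.

For $v\notin X$, the conditional probability of being open is at most $\kappa\sum_\zeta|w_v(\zeta)-1|$. The sum is over the at most $C$ coordinatewise mixtures of $\xi$ and $\xi'$ on $B_{b-2}(v)$. By (F), the restriction of $\xi'$ to the balls around $S$ has density at most $\kappa^{|S|}$. Property 2 follows with

$$g_v(\xi)=\kappa\int\sum_\zeta|w_v(\zeta)-1|\,d\xi'.$$

Each mixture of two independent uniform vectors is uniform, so (A.5) gives $\int g_v\le\kappa h$. $\square$

Our choice of parameters ensures that

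$$Lk\sum_{s\ge r/(4b)}C^{2s}(\kappa h)^{s/2}\le Lk\sum_{s\ge r/(4b)}h^{s/4}\le2Lk\,n^{-10}\le n^{-9}.\tag{B.3}$$

### B.3 Proof of Lemma 2

Let $H_{<e}$ consist of the edges preceding $e$. Since $Z_j^\emptyset=1$,

$$\log Z_j^H(\pi)=\sum_e\log\frac{Z_j^{H_{<e}+e}(\pi)}{Z_j^{H_{<e}}(\pi)}.$$

For any $A$ not containing $e$, the ratio $Z_j^{A+e}(\pi)/Z_j^A(\pi)$ is the expectation of

$$\prod_{v\in B_b(e)}w_v^{A+e}/w_v^A$$

under the seed distribution for $A$. This function lies in $[\kappa^{-1},\kappa]$ and depends only on seeds in $B_{2b}(e)$. It is the same function for $A=H_{<e}$ and for $A=A_e$.

Apply Lemma 5 to these two choices. Their factors differ only on a set $X$ at distance at least $r-b$ from $e$. A disagreement in $B_{2b}(e)$ requires a trail of length $s\ge(r-4b)/(2b)\ge r/(4b)$.

There are at most $kC^s$ trails of length $s$. By property 2 and (F), the marked vertices of a given trail are open and outside $X$ with probability at most $(\kappa h)^{s/2}$. By (B.3), the two logarithms differ by at most $\kappa n^{-9}$. Clipping has no effect by (A.5). Summing over $e$ proves the lemma. $\square$

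### B.4 Proof of Lemma 3

Take the $H$-chain and the $A$-chain in either order. Denote them by $(\pi_j)$ and $(\pi'_j)$, with expectations $\mathbb E^1$ and $\mathbb E^2$. Start with $\pi_0=\pi'_0$. Let $\Delta_0$ be the set of endpoints of edges in $H\setminus A$, which is at distance at least $r$ from $S$. Put

$$\Delta_j=\Delta_0\cup\{v:\pi_j(v)\ne\pi'_j(v)\}.$$

In slot $j$, use Lemma 5 with $X_j=B_b(\Delta_{j-1})$. Outside $X_j$, the two chains compute their new labels and factors by the same functions of the seeds. Hence each vertex of $\Delta_j$ is within distance $2b$ of the end of a trail from $X_j$, possibly of length zero, whose marked vertices are open and outside $X_j$.

Let $\mathcal E$ be the event that some $\Delta_j$ meets $S$. On this event, tracing backward produces a *route*, consisting of one trail for each slot up to $j$. Each trail begins within distance $3b$ of the end of the preceding one. If their total length is $s$, then $r\le2bs+3bL$. Since $L=o(r)$, we have $s\ge r/(4b)\ge L$. The number of routes of total length $s$ is at most $LkC^{s+L}\le LkC^{2s}$.

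Fix a route, and let $\mathcal M$ be its set of marked vertex–slot pairs. Then $|\mathcal M|\ge s/2$. We may generate the entire first trajectory and its seeds in advance, and then generate the rest of the coupling slot by slot. By property 2, the conditional probability that the route occurs is at most

$$\prod_{(v,j)\in\mathcal M}g_{v,j},$$

where $g_{v,j}$ depends only on $\pi_{j-1}$ and the first chain's slot-$j$ seeds in $B_{b-2}(v)$.

We next average out the seeds. Given $\pi_0,\dots,\pi_L$, the seeds are independent and uniform on the intervals that produce these labels, because $\prod_vw_v$ depends on the seeds only through the outcome of the sweep. The interval at $u$ in slot $j$ is determined by $\pi_{j-1}$ and $\pi_j$ on $B_2(u)$. The marked balls in each slot are disjoint. Thus the product averages to $\prod_{\mathcal M}\bar g_{v,j}$, where $\bar g_{v,j}$ depends only on $\pi_{j-1}$ and on $\pi_j$ restricted to $B_b(v)$.

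For every $\pi_{j-1}$, the mean of $\bar g_{v,j}$ under the sweep with uniform seeds is $\int g_{v,j}\le\kappa h$. That sweep gives the labels on $B_b(v)$ a density of at least $1/\kappa$. The mean of $\bar g_{v,j}$ is therefore at most $\kappa h$ when those labels are uniform as well.

Now weight the law of the first trajectory by $\Psi(\pi_L)$. If $A_1$ is the graph of the first chain, the weighted density is proportional to

$$\Psi(\pi_L)\prod_{j=1}^L\frac{K_j^{A_1}(\pi_{j-1},\pi_j)\,\ell_{t_j}(\pi_jA_1)}{Z_j^{A_1}(\pi_{j-1})\,\ell_{t_{j-1}}(\pi_jA_1)}.$$

This is smooth on $\Omega^{L+1}$, since a label enters at most two terms of the product and each $Z_j^{A_1}$ lies in $[1/2,2]$.

Condition on all labels except $\pi_j(u)$ for $(v,j)\in\mathcal M$ and $u\in B_b(v)$. By (F), we may replace the law of these remaining labels by the uniform law at a cost of $\kappa^{|\mathcal M|}$. Integrate from the last slot to the first. Given the earlier labels, the factors of one slot depend on disjoint sets of integrated labels, and each has mean at most $\kappa h$. Therefore

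$$\mathbb E^1\Big[\Psi(\pi_L)\prod_{\mathcal M}\bar g_{v,j}\Big]\le(\kappa h)^{s/2}\,\mathbb E^1\Psi(\pi_L).$$

Summing over routes with (B.3) gives $\mathbb E[\Psi(\pi_L)\mathbf 1_{\mathcal E}]\le n^{-9}\,\mathbb E^1\Psi$.

Outside $\mathcal E$, the two trajectories agree on $S\supseteq S_0$. For $0\le f\le1$ it follows that

$$\mathbb E^1[\Psi f]\le\mathbb E^2[\Psi f]+n^{-9}\,\mathbb E^1\Psi.$$

This holds for both orders of the chains. Taking $f=1$ shows that $\mathbb E^A\Psi\le2\,\mathbb E^H\Psi$. Applying the inequality in both orders to the positive and negative parts of $f$ proves the lemma. $\square$

### B.5 Proof of Lemma 4

This is the standard extension argument for Hanf locality [16]. Suppose that $H$ and $H'$ have the same $\rho$-profile, and that $\theta$ is an isomorphism between the $(3\rho+1)$-neighborhoods of tuples $\bar u$ and $\bar u'$.

The map $\theta$ sends $B_{2\rho+1}(\bar u)$ onto $B_{2\rho+1}(\bar u')$ and preserves the types of the $\rho$-neighborhoods of these vertices. Since the profiles agree, this restriction extends to a type-preserving bijection $v\mapsto v'$ of $V$.

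For every $v$, the $\rho$-neighborhoods of $(\bar u,v)$ and $(\bar u',v')$ are isomorphic. If $v\in B_{2\rho+1}(\bar u)$, we restrict $\theta$. Otherwise $B_\rho(v)$ is disjoint from $B_\rho(\bar u)$ and has no edge to it. The same holds in $H'$, so the two separate isomorphisms combine.

The $R$-neighborhoods of $S_0$ in $H$ and $H'$ are identical. Starting from them, apply this step $a$ times, dividing the radius by at most $4$ each time. Since $R\ge4^{72}\cdot3r$, the successive bijections give the required bijection of $V^a$. $\square$
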